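# Semiparametric bivariate extreme-value copulas by inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bivariate extreme-value copula is determined by a convex function subject to several constraints. Fernández Serrano obtained such functions from unconstrained splines and showed that the copulas and their partial derivatives converge along with the splines. We give a short proof of both results. The affine change of coordinates in the construction amounts to inverting a monotone function, and in that form it visibly does not increase uniform distances. Prolonging the Pickands function along its support lines then lets one difference quotient control the derivatives, endpoints included. The argument uses only calculus and elementary convexity, gives an explicit bound at each stage and needs fewer hypotheses.

*Keywords:* convexity, extreme-value copula, inverse function, Pickands function, Williamson's transform

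*2020 MSC:* Primary 62H05, Secondary 26A51

## 1. Introduction

The bivariate extreme-value copulas (EVCs) are the functions

$$
C(u,v)=e^{-LA(t)},\qquad L=-\log(uv),\quad t=\frac{\log u}{\log(uv)},
\tag{1}
$$

extended by continuity from $(0,1)^2$ to $[0,1]^2$, where $A$ is a *Pickands function* (PF) [4]. This means that

1. $\max\{t,1-t\}\le A(t)\le 1$ on $[0,1]$;
2. $A$ is convex.

The lines $1-t$ and $t$ are the *support lines* of $A$.

Fernández Serrano [2] meets these constraints through a chain of maps

$$
p\longmapsto f\longmapsto W\longmapsto A\longmapsto C,
$$

where $p$ is a zero-integral spline, $f$ a probability density function (pdf) and $W$ its Williamson transform (WT). No statement in [2] is labelled a theorem. Its main mathematical result is that the chain is well defined [2, Proposition 1] and continuous [2, Propositions 2–4 and Corollary 2]. Namely, if uniformly bounded splines converge in $L^2$, then the copulas converge uniformly, and their partial derivatives converge uniformly on compact subsets of $(0,1]^2$.

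**Related work.** In [2], the correspondence between $W$ and $A$ is verified separately in each direction, and a remark adds that convexity can be transferred through epigraphs. Fontanari and Cirillo [3] also describe a PF as a Lorenz curve in other coordinates. The convergence proof in [2] rests on the equivalence between uniform and graph convergence [9], applied first to functions and then to derivatives, and on an inequality for copulas quoted from the literature.

Kasper, Fuchs and Trutschnig [6] use convexity to show that uniform convergence of EVCs is equivalent to weak convergence of almost all conditional distributions. Dietrich and Trutschnig [1] extend this to Archimax copulas. Behind both works is the classical fact that derivatives of convergent convex functions converge at interior points where the limit is differentiable [8, Theorems 24.5 and 25.7]. That fact does not cover the edges $u=1$ and $v=1$, which correspond to $t=0$ and $t=1$.

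**Goals.** We prove all five statements of [2] listed above, without appealing to any of these results. Two observations do the work:

- The map $W\mapsto A$ is the inversion of a monotone function. This gives both directions of the correspondence together, and uniform convergence in one line.
- All PFs can be prolonged convexly by the same two half-lines. The endpoints then become interior points, where the classical difference-quotient argument applies.

**Outline.** Section 2 states the results. Section 3 compares the argument with earlier ones, and Section 4 concludes. The proofs are in Appendix A.

## 2. Method

Derivatives at the boundary of a domain are one-sided. An *automorphism* is a continuous increasing bijection of $[0,1]$ onto itself. *Compact convergence* means uniform convergence on each compact subset.

### 2.1. Construction

#### 2.1.1. Affine transformation

Let $\mathcal A$ be the set of PFs with $A(t)>1-t$ on $(0,1/2]$. Let $\mathcal W$ be the set of continuous, convex, non-increasing functions on $[0,1]$ with $W(0)=1$ and $W(1)=0$. These are the 2-monotone functions of [2], where continuity is implicit. Put

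$$
Q(t)=t+A(t)-1,\qquad T(x)=\frac{1+x-W(x)}{2}.
\tag{2}
$$

**Proposition 1.** *For $A\in\mathcal A$ and $W\in\mathcal W$, the maps $Q$ and $T$ are automorphisms, and the relation $Q=T^{-1}$ is a bijection between $\mathcal A$ and $\mathcal W$. At corresponding points $t=T(x)$ and $x=Q(t)$,*

$$
A(t)=\frac{1+x+W(x)}{2},\qquad W(x)=A(t)-t.
\tag{3}
$$

*If one of $A$ and $W$ is once, or twice, differentiable on $(0,1)$, then so is the other, and accordingly*

$$
\begin{aligned}
A'(t)&=\frac{1+W'(x)}{1-W'(x)}, & A''(t)&=\frac{4W''(x)}{(1-W'(x))^3},\\
W'(x)&=\frac{A'(t)-1}{A'(t)+1}, & W''(x)&=\frac{2A''(t)}{(1+A'(t))^3}.
\end{aligned}
\tag{4}
$$

By (3), this is the affine correspondence of [2].

**Example 1.** For the running example $A(t)=t^2-t+1$ of [2], we have $Q(t)=t^2$. Hence $T(x)=\sqrt x$ and $W(x)=1+x-2\sqrt x$.

Call $W\in\mathcal W$ *regular* if it is $C^1$ on $(0,1]$ and $W'(1)=0$. The monotone function $W'$ then has a limit $W'(0^+)\in[-\infty,0]$. By (4), $A'$ is continuous on $(0,1)$ with finite limits at both ends. The mean value theorem gives $A\in C^1[0,1]$, with

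$$
A'(0)=-1+\frac{2}{1-W'(0^+)},\qquad A'(1)=1.
\tag{5}
$$

#### 2.1.2. Williamson's transform

The WT [7] of a pdf $f$ on $[0,1]$ is

$$
W(x)=\int_0^1\Big(1-\frac xr\Big)_+f(r)\,dr=\int_x^1\!\int_y^1\frac{f(r)}{r}\,dr\,dy,
\tag{6}
$$

the two forms being equal by Tonelli's theorem. The first form gives $W(0)=1$. In the second, the inner integral is non-negative, non-increasing, continuous on $(0,1]$ and zero at $y=1$. So $W$ is a regular element of $\mathcal W$, with $W'(x)=-\int_x^1 f(r)\,dr/r$.

#### 2.1.3. Bayes space

Write $L_0^2$ for the square-integrable functions on $[0,1]$ with zero integral. An essentially bounded $p\in L_0^2$, such as a zero-integral spline, defines a pdf through the inverse centred log-ratio transformation

$$
f=\frac{e^p}{I},\qquad I=\int_0^1e^p.
\tag{7}
$$

Applying (7), (6), Proposition 1 and (1) in turn, we obtain an EVC from every such $p$.

### 2.2. Properties

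#### 2.2.1. Stability

We compare two instances of the construction and mark the second with a tilde. The total variation distance between pdfs is

$$
d_{\mathrm{TV}}(f,\tilde f)=\frac12\int_0^1|f-\tilde f|=\int_0^1(f-\tilde f)_+ .
$$

**Proposition 2.** *For pdfs $f,\tilde f$ on $[0,1]$ and $x\in(0,1]$,*

$$
\|W-\tilde W\|_\infty\le d_{\mathrm{TV}}(f,\tilde f),\qquad |W'(x)-\tilde W'(x)|\le \frac{d_{\mathrm{TV}}(f,\tilde f)}{x}.
$$

The next step is the central one. From now on, $\gamma=\|A-\tilde A\|_\infty$.

**Proposition 3.** *For $W,\tilde W\in\mathcal W$,*

$$
\gamma\le\|W-\tilde W\|_\infty .
\tag{8}
$$

*Suppose that both are regular, and let $\omega$ be the modulus of continuity of $A'$ on $[0,1]$. For $0<h\le1$ and $t\in[h,1]$,*

$$
|A'(t)-\tilde A'(t)|\le\omega(h)+\frac{2\gamma}{h}.
\tag{9}
$$

*If $W'(0^+)=-\infty$, then (9) holds for all $t\in[0,1]$.*

**Proposition 4.** *For PFs $A,\tilde A\in C^1[0,1]$, we have $\|C-\tilde C\|_\infty\le\gamma$. Moreover, for $i=1,2$ and $(u,v)\in(0,1]^2$,*

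$$
|\partial_iC(u,v)-\partial_i\tilde C(u,v)|\le(1+|\log uv|)\,\gamma+\|A'-\tilde A'\|_\infty .
$$

**Proposition 5.** *If $p,\tilde p\in L_0^2$ satisfy $|p|,|\tilde p|\le K$ almost everywhere, then*

$$
d_{\mathrm{TV}}(f,\tilde f)\le e^K\|p-\tilde p\|_1\le e^K\|p-\tilde p\|_2 .
$$

#### 2.2.2. Convergence

The four parts of the following theorem contain, in order, Propositions 2, 3 and 4 and Corollary 2 of [2].

**Theorem 1.**

*(i) If pdfs $f_n,f$ on $[0,1]$ satisfy $d_{\mathrm{TV}}(f,f_n)\to0$, then $W_n\to W$ uniformly and $W_n'\to W'$ compactly on $(0,1]$.*

*(ii) If $W_n,W\in\mathcal W$ are regular and $W_n\to W$ uniformly, then $A_n\to A$ uniformly and $A_n'\to A'$ compactly on $(0,1]$. If also $W'(0^+)=-\infty$, then $A_n'\to A'$ uniformly on $[0,1]$.*

*(iii) If $p_n\in L_0^2$, $\|p_n\|_\infty\le K$ and $p_n\to p$ in $L^2$, then $p$ is an essentially bounded element of $L_0^2$ and $d_{\mathrm{TV}}(f,f_n)\to0$.*

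*(iv) Under the hypotheses of (iii), the EVCs $C_n$ converge uniformly to the EVC $C$ built from $p$, and $\partial_iC_n\to\partial_iC$ compactly on $(0,1]^2$ for $i=1,2$.*

**Remark 1.** Proposition 3 of [2] assumes that the $W_n$ come from pdfs and that $W_n'\to W'$ compactly on $(0,1]$. This makes $W'$ continuous on $(0,1]$ with $W'(1)=0$, so (ii) applies. We make no other use of the convergence of $W_n'$. Likewise, the $p_n$ in (iii) and (iv) need not be splines, or even continuous.

## 3. Discussion

The main saving is in the step from $W$ to $A$. The maps (2) already appear in [2], as parametrizations of two graphs. Taking them as the objects of study turns the two sets of constraints into a single one. It also identifies $A-\tilde A$ with the difference between the roots of two monotone equations, so (8) replaces graph convergence.

For the derivatives, one could shorten [2] with existing tools. One would first obtain convergence on $(0,1)$ from [8], as in [1, 6]. One would then check the endpoints and invoke Pólya's theorem on pointwise convergent monotone functions (see [5, Lemma A.1]). Prolonging the PFs replaces this sequence of arguments with one chain of inequalities, which also yields the bound (9).

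The other ingredients are not new. Comparing difference quotients is the standard idea behind the results in [8]. Proposition 2 is the estimate of [2] with a better constant, Proposition 5 shortens a computation of [2] that gave $e^{4K}$, and Proposition 4 starts from the usual formulas for $\partial_iC$.

Some argument at $t=0$ is unavoidable. Corollary 2 of [2] includes the edge $u=1$, whereas the proposition it draws on controls $A_n'$ only away from zero. That control alone is insufficient.

**Example 2.** Let $f$ be a pdf with $m=\int_0^1f(r)\,dr/r<\infty$, for instance $f(r)=2r$. Put $f_n=(1-1/n)f+1/n$. Then $d_{\mathrm{TV}}(f,f_n)\le1/n$, so $A_n\to A$ uniformly and $A_n'\to A'$ compactly on $(0,1]$. However, $W_n'(0^+)=-\infty$ and $W'(0^+)=-m$. By (5) and formula (A.2) below,

$$
\partial_1C_n(1,v)=0,\qquad \partial_1C(1,v)=\frac{2v}{1+m}\qquad(0<v<1).
$$

In Theorem 1(iv), the boundedness of $p$ forces $m=\infty$ and excludes this behaviour. The corollary in [2] is therefore correct as stated, and our proof supplies its boundary case.

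## 4. Conclusions

The validity of the construction in [2] comes down to the fact that inversion exchanges convex and concave automorphisms. Its continuity follows from one elementary estimate per map. For a given limit pdf $f$, the condition $\int_0^1f(r)\,dr/r=\infty$ is exactly what makes every approximation in total variation yield compact convergence of the partial derivatives on $(0,1]^2$.

## Appendix A. Proofs

**Proof of Proposition 1.** For functions related by (2), we claim that

$$
\begin{aligned}
A\in\mathcal A&\iff Q\text{ is a convex automorphism and }2t\le1+Q(t),\\
W\in\mathcal W&\iff T\text{ is a concave automorphism and }2T(x)\le1+x.
\end{aligned}
\tag{A.1}
$$

Indeed, $A\in\mathcal A$ says that $Q$ is convex, positive on $(0,1]$, and between $(2t-1)_+$ and $t$. These bounds make $Q$ continuous at the endpoints, with values $0$ and $1$. Convexity gives continuity inside, and $Q(s)\le(s/t)Q(t)<Q(t)$ for $s<t$. Conversely, every convex automorphism satisfies $0<Q(t)\le t$ on $(0,1]$.

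In the second line, the inequality says that $W\ge0$. Continuity, convexity and the boundary values translate directly. If $W$ is non-increasing, then $T$ is strictly increasing. Conversely, a convex $W$ with $W\ge0=W(1)$ is non-increasing.

Now, inversion exchanges convex and concave automorphisms. When $Q=T^{-1}$, both inequalities in (A.1) read $2t\le1+x$ at corresponding points. This proves the bijection, and (3) is a rearrangement of (2).

Wherever the derivatives exist in $(0,1)$, we have $T'=(1-W')/2\ge1/2$ and $Q'=1+A'\ge Q(t)/t>0$. So differentiability passes to the inverse. The formulas (4) are the rules $Q'=1/T'$ and $Q''=-T''/(T')^3$, together with the same rules with $Q$ and $T$ exchanged. ∎

**Proof of Proposition 2.** If $0\le\varphi\le b$, then $\int\varphi\,(f-\tilde f)\le b\int(f-\tilde f)_+=b\,d_{\mathrm{TV}}(f,\tilde f)$, and likewise with the pdfs exchanged. Take $\varphi(r)=(1-x/r)_+$ with $b=1$, and then $\varphi(r)=\mathbf 1_{\{r>x\}}/r$ with $b=1/x$. ∎

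**Proof of Proposition 3.** Fix $t$ and put $x=Q(t)$, $\tilde x=\tilde Q(t)$. Since (8) is symmetric, we may assume $x\ge\tilde x$. The equality $T(x)=\tilde T(\tilde x)$ and the monotonicity of $W$ give

$$
|A(t)-\tilde A(t)|=x-\tilde x=W(x)-\tilde W(\tilde x)\le W(\tilde x)-\tilde W(\tilde x),
$$

which proves (8).

Prolong both $A$ and $\tilde A$ by $1-t$ for $t<0$ and by $t$ for $t>1$. By (5), their slopes on $[0,1]$ lie in $[-1,1]$. Hence the prolonged functions are convex on $\mathbb R$, and they still differ by at most $\gamma$. Since $A'(1)=1$, the derivative of $A$ continues past $1$ as the constant $A'(1)$, which does not change its modulus of continuity. Thus, for $t\in[0,1]$,

$$
\tilde A'(t)\le\frac{\tilde A(t+h)-\tilde A(t)}{h}\le\frac{A(t+h)-A(t)+2\gamma}{h}\le A'(t)+\omega(h)+\frac{2\gamma}{h}.
$$

For $t\ge h$, the quotient over $[t-h,t]$ gives in the same way $\tilde A'(t)\ge A'(t)-\omega(h)-2\gamma/h$. If $W'(0^+)=-\infty$, then $A'(0)=-1$ by (5). The derivative of $A$ then continues to the left of $0$ as the constant $A'(0)$, and the restriction $t\ge h$ is unnecessary. ∎

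**Proof of Proposition 4.** Since $A,\tilde A\ge1/2$, the mean value theorem applied to (1) gives $|C-\tilde C|\le Le^{-L/2}\gamma\le\gamma$.

At $(1,1)$, both partial derivatives of either copula equal $1$, because the margins are uniform. Elsewhere in $(0,1]^2$, differentiating (1) and using $u=e^{-Lt}$, $v=e^{-L(1-t)}$ gives

$$
\begin{aligned}
\partial_1C&=e^{-L[A(t)-t]}\,\big[A(t)+(1-t)A'(t)\big],\\
\partial_2C&=e^{-L[A(t)-(1-t)]}\,\big[A(t)-tA'(t)\big].
\end{aligned}
\tag{A.2}
$$

The exponents are non-positive, so the first factors lie in $[0,1]$ and change by at most $L\gamma$ when $\tilde A$ replaces $A$. The second factors are the values at $1$ and $0$ of a tangent to $A$, hence at most $1$. They are non-negative because $|A'|\le1$ and $A(t)\ge\max\{t,1-t\}$, and they change by at most $\gamma+\|A'-\tilde A'\|_\infty$. A product of two numbers in $[0,1]$ changes by at most the sum of their changes. ∎

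**Proof of Proposition 5.** By symmetry, assume $I\ge\tilde I$. Since $I\ge\int_0^1(1+p)=1$, almost everywhere

$$
f-\tilde f\le\frac{e^p-e^{\tilde p}}{I}\le e^K|p-\tilde p|.
$$

Take positive parts and integrate. The last inequality of the statement is Cauchy–Schwarz. ∎

**Proof of Theorem 1.** In each estimate, let the $n$-th object carry the tilde, so that $\omega$ does not depend on $n$.

Part (i) follows from Proposition 2.

For (ii), inequality (8) gives $\gamma\to0$. Let $n\to\infty$ and then $h\to0$ in (9), on any interval $[t_0,1]$ with $t_0>0$, or on $[0,1]$ if $W'(0^+)=-\infty$.

For (iii), the convergence $\|p-p_n\|_1\to0$ gives $\int_0^1p=0$. It also gives $|p|\le K$ almost everywhere, since $(|p|-K)_+\le|p-p_n|$. Proposition 5 now applies.

For (iv), note that $f\ge e^{-2K}$ almost everywhere, so $W'(0^+)=-\int_0^1f(r)\,dr/r=-\infty$. By (iii), (i) and (ii), both $A_n\to A$ and $A_n'\to A'$ uniformly on $[0,1]$. Proposition 4 finishes the proof, as $|\log uv|$ is bounded on compact subsets of $(0,1]^2$. ∎
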